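# Price of Anarchy of Distributed Optimization Based on Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal control approach to distributed optimization, every agent is given its own cost, but the controller is derived by minimizing the sum of these costs. We ask how much is lost if each agent really minimizes its own cost. With quadratic costs and open-loop strategies on an undirected graph, the loss is at most the familiar factor $9/8$. We show that no constant bound survives under state feedback.

For identical agents on an arc-transitive graph, the feedback equilibrium is unique. For the consensus cost, its price of anarchy is, up to absolute constants, one plus the mean inverse square root of the nonzero Laplacian eigenvalues. It is therefore of order $\log n$ on a ring and bounded on tori of dimension at least two. Quadratic local objectives can raise it to the order of the square of this quantity. With unequal control weights, it is at least doubly exponential in $n$ on a path, and exceeds $10^{11}$ for eight agents.

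## I. INTRODUCTION

Distributed optimization asks a network of agents to reach a good common decision although each has its own objective. Guo, Sun, Xu, Zhang and Zhang [1] cast this task as an optimal control problem. Agent $i$ is assigned a cost $J_i$ that charges its objective, its disagreement with its neighbors and the size of its updates. The agents are described as minimizing these individual costs, and the maximum principle is then applied to $\sum_iJ_i$. Individual minimization is a dynamic game, so the two problems differ. The worst ratio of their total costs is the *price of anarchy*.

For static games this ratio is well understood. Bindel, Kleinberg and Oren [2] proved the bound $9/8$ for quadratic opinion formation on every undirected graph, and [3] treated other convex costs.

Less is known for dynamic games. Başar and Zhu [4] bounded the price of anarchy of linear-quadratic games with one scalar state, and [5] showed that feedback can aggravate free riding on a public good. Lacker and Soret [6] solved a game with terminal cost on vertex-transitive graphs and studied large graphs at a fixed horizon. Directed chains were solved in [7]. More recently, [8] computed instance-specific losses for one-step-ahead network control, and [9] bounded the efficiency of guaranteed-cost equilibria. For routing games, sequential play can be far worse than simultaneous play [10]. To our knowledge, none of this work determines how the loss of a feedback equilibrium depends on an undirected network over long horizons, or whether it stays bounded.

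Motivated by [1], we answer this question in two settings. For identical agents on symmetric networks, Theorem 1 gives matching upper and lower bounds for the consensus cost, and a larger lower bound with local objectives. For agents that differ only in their control weights, Theorem 2 gives a doubly exponential lower bound. The equilibrium is unique in both settings, so the loss does not come from choosing a bad equilibrium.

Section II states the problem. Section III derives the equilibrium, Section IV analyzes its efficiency, and Section V concludes.

**Notation:** $e_i$ is the $i$th unit vector and $\|\cdot\|$ is the Euclidean norm. A matrix is Schur if its spectral radius is below one, and Hurwitz if its eigenvalues have negative real parts. Intervals of time contain only integers.

## II. PROBLEM FORMULATION

### A. Graph theory

Let $\mathcal G$ be a connected undirected simple graph on $n\ge2$ vertices, with adjacency matrix $\mathcal A$ and neighbor sets $\mathcal N_i$. Such a graph is balanced and strongly connected, as required in [1]. Our first theorem uses the following symmetry.

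**Assumption 1.** $\mathcal G$ is $d$-regular. For every $l\ge0$, the entry $(\mathcal A^l)_{ii}$ is the same for all vertices $i$, and $(\mathcal A^l)_{ij}$ is the same for all edges $\{i,j\}$.

All arc-transitive graphs satisfy it, including rings, tori with equal sides, hypercubes and complete graphs.

Let $\mathcal L=I-\mathcal A/d$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Let $\nu$ be the uniform distribution on these eigenvalues; its mean is $1$. Every function $\varphi(\mathcal L)$ is a polynomial in $\mathcal A$. Taking traces of $\varphi(\mathcal L)$ and $\mathcal L\varphi(\mathcal L)$ therefore gives
$$\varphi(\mathcal L)_{ii}=\int\varphi\,d\nu,\qquad \varphi(\mathcal L)_{ii}-\varphi(\mathcal L)_{ji}=\int\mu\varphi(\mu)\,d\nu(\mu)\quad(j\in\mathcal N_i).\tag{1}$$

### B. Distributed optimization as a game

Agent $i$ has the scalar state $x_i(k+1)=x_i(k)+u_i(k)$. For a horizon $N$, put $K=N+1$. The agent's cost is
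$$J_i=\sum_{k=0}^{K}\Big(q\sum_{j\in\mathcal N_i}\big(x_i(k)-x_j(k)\big)^2+f_i(x_i(k))\Big)+\sum_{k=0}^{N}r_iu_i(k)^2,\tag{2}$$
where $q,r_i>0$ and $f_i(x)=\kappa(x-b_i)^2$ with $\kappa\ge0$. This is the cost of [1] with $Q_i=H_i=q$ and $R_i=r_i$. The case $\kappa=0$ is the *consensus cost*. Write $J=\sum_iJ_i$, and let $J^*$ be its minimum over all controls.

A *feedback equilibrium* is a family of laws $u_i(k,x)$ that forms a Nash equilibrium from every time and every state [11]. Like the optimal controller in [1], these laws may use the full state and all the data of the problem.

Let $V_i(k,x)$ be the equilibrium cost of agent $i$ from time $k$ on, including the state cost at time $k$. If every $V_i(k,\cdot)$ is a convex quadratic, the equilibria of the preceding stage are exactly the solutions of
$$r_i\big(x_i(k-1)-x_i(k)\big)=p_i(k),\qquad p_i(k)=\tfrac12\,\frac{\partial V_i}{\partial x_i}(k,x(k)).\tag{3}$$
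If this linear system is nonsingular at every stage, backward induction yields a unique feedback equilibrium.

*Problem:* Determine $\mathrm{PoA}=\sup J/J^*$. Here $J$ is evaluated at the feedback equilibrium, and the supremum runs over horizons and initial states with $J^*>0$.

**Remark 1.** If the agents instead commit to control sequences, the bound of [2] carries over for all graphs and all $r_i$. Write $J=\|a\|^2+\|y\|^2$, where $\|y\|^2$ is the total disagreement cost and $a,y$ are affine in the controls. An edge occurs once in the cost of each endpoint and twice in $J$. So the open-loop equilibrium minimizes $\|a\|^2+\frac12\|y\|^2$. Comparing with the optimum $(a^*,y^*)$,
$$\|a\|^2+\tfrac12\|y\|^2=a^Ta^*+\tfrac12y^Ty^*\le\tfrac23\|a\|^2+\tfrac16\|y\|^2+\tfrac38J^*.$$
Hence $J\le\frac98J^*$.

## III. FEEDBACK EQUILIBRIUM USING DYNAMIC PROGRAMMING

Assumption 1 and the following assumption hold until the end of Section IV-A.

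**Assumption 2.** All $r_i=1$, and $\beta:=qd\ge1$.

This includes unit weights. For an eigenvalue $\lambda$ we write $\omega=\beta\lambda$. Thus the numbers $\omega_j=\beta\lambda_j$ are the eigenvalues of the Laplacian with edge weight $q$.

### A. Equilibrium development

As in [6], symmetry makes the closed loop a function of the Laplacian. We describe this function through an auxiliary Markov chain on the spectrum.

Given functions $a_t$ from the spectrum to $(0,1]$, put $\Pi_{k,t}=a_{k+1}\cdots a_t$, with $\Pi_{k,k}=1$. The *chain started at time $k$* draws $\mu_k$ from $\nu$. At each time $t\in[k+1,K]$ it keeps its value with probability $a_t(\mu_{t-1})$, and otherwise draws a fresh value from $\nu$. Every draw, including the first, is called a *renewal*. Let
$$\theta(k,t)=\mathbb E\,\mu_t.$$

**Lemma 1.** The feedback equilibrium exists and is unique for every horizon. It has the form $x(k)=a_k(\mathcal L)x(k-1)+\text{const}$, where the constant vanishes if $\kappa=0$ and
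$$a_k=\frac1{1+g_k},\qquad g_k(\lambda)=\sum_{t=k}^K\big(\kappa+\omega\,\theta(k,t)\big)\Pi_{k,t}(\lambda).\tag{4}$$
Along every equilibrium trajectory,
$$p(k)=\sum_{t=k}^K\Big(\kappa\big(x(t)-b\big)+\beta\,\theta(k,t)\,\mathcal Lx(t)\Big).\tag{5}$$

*Proof.* Suppose the assertions hold at all times after $k$; for $k=K$ this is vacuous. Then $V_i(k,\cdot)$ is a sum of squares of affine functions, and $\partial x(t)/\partial x_i(k)=\Pi_{k,t}(\mathcal L)e_i$. Differentiating (2) and using (1) and (3), we get
$$p(k)=\sum_{t=k}^K\int\Pi_{k,t}(\mu)\Big(\kappa\big(x(t)-b\big)+\beta\mu\,\mathcal Lx(t)\Big)d\nu(\mu)+\sum_{s=k+1}^K\pi(k,s)\,p(s),$$
where $\pi(k,s)=\int(\Pi_{k,s-1}-\Pi_{k,s})\,d\nu$.

The number $\pi(k,s)$ is the probability that the first renewal after $k$ occurs at $s$. Conditioning on that renewal gives
$$1=\int\Pi_{k,t}\,d\nu+\sum_{s=k+1}^t\pi(k,s),\qquad \theta(k,t)=\int\mu\Pi_{k,t}\,d\nu+\sum_{s=k+1}^t\pi(k,s)\theta(s,t).$$
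Substituting (5) for each $p(s)$ now yields (5) for $p(k)$.

The linear part of $p(k)$ is $g_k(\mathcal L)x(k)$, and $g_k\ge0$. Hence (3) has a unique solution, of the stated form. ∎

### B. Discussion of the equilibrium

Equations (3) and (5) describe the optimal control if $\theta$ is replaced by $2$, and the open-loop equilibrium if $\theta$ is replaced by $1$. Under feedback, an agent that moves expects its neighbors to follow. It then gains less from moving, and $\theta$ measures the remaining incentive.

The chain is a time-dependent version of Bouchaud's trap model [12]. It lingers at small eigenvalues, which lowers $\theta$. A lower $\theta$ slows those modes further, so the chain lingers longer. Section IV-A quantifies this loop.

Call the period from one renewal until just before the next, cut off at $K$, a *sojourn*. Define
$$Y_k(\lambda)=\sum_{t=k}^K\Pi_{k,t}(\lambda),\qquad\text{so that}\qquad Y_K=1,\quad Y_{k-1}=1+\frac{Y_k}{1+g_k}.\tag{6}$$
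This is the expected remaining length, counting time $k$, of a sojourn that has value $\lambda$ at time $k$. Since $\theta(k,k)=1$ and $0\le\theta\le2$, (4) and (6) give
$$\omega\le g_k(\lambda)\le(\kappa+2\omega)Y_k(\lambda),\qquad \lambda Y_k(\lambda)\le\lambda+1/\beta\le\lambda+1.\tag{7}$$

Let $U(k,t)$ be the expected number of renewals in $[k,t]$ for the chain started at $k$. A fresh draw has mean $1$. By (7), a whole sojourn contributes at most $2$ on average to $\sum_s\mu_s$. Therefore
$$U(k,t)\le\sum_{s=k}^t\theta(k,s)\le2\,U(k,t).\tag{8}$$

## IV. EFFICIENCY ANALYSIS

### A. Identical agents

The relevant spectral quantity is
$$\Lambda=1+\frac1n\sum_{j=2}^n\omega_j^{-1/2}.$$
We begin with two elementary lemmas. The first is the spectral embedding bound of Lyons and Oveis Gharan [13], whose proof is short under Assumption 1.

**Lemma 2.** For every $\delta>0$, $\nu((0,\delta])\le6\sqrt\delta$.

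*Proof.* Let $P$ be the spectral projector of $\mathcal L$ for $(0,\delta]$, and suppose $w=\nu((0,\delta])>0$. By (1), $P_{ii}=w$, and $\|Pe_i-Pe_j\|^2\le2\delta w$ on every edge. So $P_{ij}\ge w/2$ whenever $j$ is within distance $R=(2\delta)^{-1/2}$ of $i$.

The rows of $P$ sum to zero, so this ball is not the whole graph. It therefore has at least $R$ vertices. Hence $w=\sum_jP_{ij}^2\ge Rw^2/4$, which gives the claim. ∎

**Lemma 3.** Let $T>0$. Suppose $Z_K=1$ and
$$Z_{k-1}\ge1+\frac{Z_k}{1+(T+Z_k)/T^2}.$$
Then $Z_k\ge\frac13\min\{K-k+1,T\}$.

*Proof.* The right side increases with $Z_k$. At $Z_k=h\le T/3$ it is at least $1+h(1-\frac4{3T})\ge h+\frac13$. The claim follows by backward induction. ∎

The next lemma limits how slow a mode can be.

**Lemma 4.** For all $\kappa\ge0$, all $k\le K$ and every eigenvalue $\lambda>0$,
$$Y_k(\lambda)\le4+44\,\Lambda\,\omega^{-1/2}.$$

*Proof.* Put $T=\lceil11n\Lambda^2\rceil$. Let $Y_k^T$ be the sum in (6) restricted to its first $T$ terms, and let $\Gamma=\max_k\int Y_k^T\,d\nu$.

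Consider a window $[k,k+l-1]\subset[0,K]$ with $l\le T$. For the chain started at $k$, it is covered by the sojourns that begin in it, even if each is cut to length $T$. Taking expectations gives $l\le\Gamma\,U(k,k+l-1)$. By (8),
$$\sum_{s=k}^{k+l-1}\theta(k,s)\ge l/\Gamma.\tag{9}$$

Fix $\lambda>0$, let $l=\lceil\sqrt{2\Gamma/\omega}\,\rceil$, and suppose $l\le T$. We claim that $\Pi_{k,k+2l}(\lambda)\le\frac12$ whenever $k+2l\le K$. Otherwise (4) and (9) give
$$g_t(\lambda)\ge\frac{\omega l}{2\Gamma}\ge\frac1l\qquad\text{for all }t\in[k+1,k+l].$$
Then $\Pi_{k,k+l}(\lambda)\le(1+1/l)^{-l}\le\frac12$, a contradiction. Summing over blocks of length $2l$ gives $Y_k(\lambda)\le4l$.

If $l>T$, the bound $Y_k^T(\lambda)\le4l$ is trivial. So it holds for every $\lambda>0$. Integrating, and using $Y_k^T(0)\le T$, we get
$$\Gamma\le\frac Tn+4+4\sqrt{2\Gamma}\,(\Lambda-1)\le\frac Tn+4+\frac\Gamma2+16(\Lambda-1)^2.$$
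Thus $\Gamma\le54\Lambda^2$. Since $\omega^{-1/2}\le n\Lambda$, every $\lambda>0$ satisfies $l\le\lceil11\Lambda\omega^{-1/2}\rceil\le T$. Hence $Y_k(\lambda)\le4l$ in all cases. ∎

For the opposite direction we show that renewals are rare. The proof passes through the spectrum in bands, each of which slows down the next.

**Lemma 5.** There is an absolute constant $\Lambda_0$ with the following property. Suppose $\Lambda\ge\Lambda_0$. Define the integer $j_*$ by $2^{j_*}\le\Lambda/100<2^{j_*+1}$, and put $G=4^{j_*}$. Then $\omega_2\le G^{-2}$. Moreover, for $0\le\kappa\le\omega_2/G$ and all $k\le t\le K$,
$$U(k,t)\le\frac{t-k+1+\frac12\omega_2^{-1/2}}{G}.\tag{10}$$

*Proof.* Let the measure $\gamma$ give mass $\frac1n\omega_j^{-1/2}$ to each $\omega_j$, $j\ge2$. Its total mass is $\Lambda-1$, and $\gamma((1,\infty))\le1$. By Lemma 2 and $\beta\ge1$, we have $\gamma((\delta/4,\delta])\le12$ for every $\delta>0$.

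*Construction of the bands.* Put $\rho=10^4\Lambda^6$ and $\delta_0=1$. Given $\delta_j$, let $\delta_j'$ be the largest number with
$$\gamma([\delta_j',\delta_j])\ge24\cdot2^j,$$
and set $\delta_{j+1}=\delta_j'/\rho$. Then $\gamma((\delta_{j+1},\delta_j])\le24\cdot2^j+12\lceil\log_4\rho\rceil$. For $j\le j_*$ and $\Lambda_0$ large, it follows that
$$\gamma((0,\delta_j])\ge\Lambda-2-24\cdot2^j-12j\lceil\log_4\rho\rceil\ge\Lambda/2.$$
So the construction continues up to $j_*\ge1$, and $\omega_2\le\delta_{j_*}\le1/\rho\le G^{-2}$.

*Induction over the bands.* We prove that, for $j\le j_*$ and all $k\le t\le K$,
$$U(k,t)\le4^{-j}\big(t-k+1+\tfrac12\delta_j^{-1/2}\big).\tag{11}$$
This is trivial for $j=0$, and it implies (10) for $j=j_*$.

Assume (11) for some $j<j_*$. Let $\mathcal B$ be the set of eigenvalues with $\omega\in[\delta_j',\delta_j]$. For $\lambda\in\mathcal B$ put $T_\omega=2^{j-1}\omega^{-1/2}$, which is at least $\frac12\delta_j^{-1/2}$. Since $\Pi_{k,t}$ is nonincreasing in $t$, summation by parts in (4), with (8) and (11), gives
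$$g_k\le\kappa Y_k+2\omega4^{-j}(Y_k+T_\omega)\le(Y_k+T_\omega)/T_\omega^2.\tag{12}$$
The last step uses $\kappa\le\omega4^{-j}$.

Put $T'=2^{j-1}(\delta_j')^{-1/2}$. By (6) and Lemma 3, $Y_s(\lambda)\ge T_\omega/3$ on $\mathcal B$ whenever $K-s+1\ge T'$. Thus, for all but at most $T'$ times $s$,
$$\int_{\mathcal B}Y_s\,d\nu\ge\frac{2^{j-1}}3\cdot24\cdot2^j=4^{j+1}.$$

Now consider the sojourns with value in $\mathcal B$ that begin in $[k,t]$. By the last inequality, their expected total length is at least $4^{j+1}(U(k,t)-T')$. They occupy at most $t-k$ instants before $t$. By Lemma 4, they occupy on average at most $48\Lambda(\delta_j')^{-1/2}$ instants from $t$ on. Hence
$$4^{j+1}U(k,t)\le t-k+\frac{2\cdot8^j+48\Lambda}{\sqrt{\delta_j'}}\le t-k+\frac{50\Lambda^3}{\sqrt{\delta_j'}}=t-k+\tfrac12\delta_{j+1}^{-1/2}.$$
This proves (11) for $j+1$. ∎

**Theorem 1.** There is an absolute constant $c>0$ such that the following hold under Assumptions 1 and 2.

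(i) For the consensus cost, $c\Lambda\le\mathrm{PoA}\le386\Lambda$.

(ii) There are local objectives $f_i(x)=\kappa(x-b_i)^2$ with $\kappa>0$ for which $\mathrm{PoA}\ge c\Lambda^2$.

*Proof.* *Upper bound in (i).* Both $J$ and $J^*$ are quadratic forms in $x(0)$ that are diagonal in an eigenbasis of $\mathcal L$. Both vanish on constant vectors. It suffices to take for $x(0)$ a unit eigenvector with $\lambda>0$, so that $x(t)=\Pi_{0,t}(\lambda)x(0)$.

The state cost is $2\omega\sum_t\Pi_{0,t}^2\le2\omega Y_0$. The step lengths $g_t\Pi_{0,t}$ sum to at most $1$, and each is at most $2\omega Y_t$ by (7). So $J\le4\omega\max_kY_k$.

The scalar Riccati equation gives
$$J^*=2\omega Z_0,\qquad Z_K=1,\qquad Z_{k-1}=1+\frac{Z_k}{1+2\omega Z_k}.\tag{13}$$
Put $\tau=\min\{K+1,(2\omega)^{-1/2}\}$. Then $Z_0\ge\max\{1,\tau/3\}$ by Lemma 3. Lemma 4 and $Y_k\le K+1$ give $Y_k\le4+63\Lambda\tau\le193\Lambda Z_0$. Thus $J\le386\Lambda J^*$.

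*Lower bound in (i).* Since $J\ge J^*$, both lower bounds are trivial for $\Lambda<\Lambda_0$. Assume $\Lambda\ge\Lambda_0$, write $\omega=\omega_2$, and take $G>(\Lambda/200)^2$ from Lemma 5. Let $v$ be a unit eigenvector for $\lambda_2$, and let $x(0)=v$.

Summing by parts as in (12), and using (10) and Lemma 4, we obtain
$$g_k(\lambda_2)\le\frac{2\omega}G\Big(Y_k+\tfrac12\omega^{-1/2}\Big)\le\frac{97\Lambda\sqrt\omega}G=:\bar g.$$
Therefore
$$\liminf_{K\to\infty}J\ge2\omega\sum_{t\ge0}(1+\bar g)^{-2t}\ge\omega/\bar g.$$
Induction in (13) gives $Z_k\le1+(2\omega)^{-1/2}$, so $J^*\le4\sqrt\omega$. Hence $\mathrm{PoA}\ge G/(388\Lambda)\ge c\Lambda$.

*Proof of (ii).* Take $\kappa=\omega/G$, $b=v$ and $x(0)=0$. The zero control shows that $J^*\le\kappa(K+1)$. Put $\xi_t=v^Tx(t)$. Then
$$J\ge\sum_{t=1}^K\big(2\omega\xi_t^2+(\xi_t-\xi_{t-1})^2\big).$$
Equations (3) and (5) at $k=1$ give
$$\kappa K=\xi_1+\kappa\sum_{t=1}^K\xi_t+\omega\sum_{t=1}^K\theta(1,t)\xi_t.\tag{14}$$

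Let $l=\lceil\omega^{-1/2}\rceil$, so that $G\le l\le2\omega^{-1/2}$. Take $K$ to be a multiple of $l$, and split $[1,K]$ into windows of length $l$.

Within one window, the sojourn already in progress contributes at most $3$ to $\sum_t\theta(1,t)$, by (7). The later sojourns contribute at most $3l/G$, by (8) and (10) applied from the first renewal in the window. The sum over the window is therefore at most $6l/G$. On each window we also have $\max|\xi_t|\le\frac1l\sum|\xi_t|+\sum|\xi_t-\xi_{t-1}|$.

Dividing (14) by $\kappa$ and applying the Cauchy–Schwarz inequality, we get
$$K\le\frac{|\xi_1|}\kappa+7\sum_{t=1}^K|\xi_t|+6l\sum_{t=1}^K|\xi_t-\xi_{t-1}|\le\frac{\sqrt J}\kappa+17\sqrt{\frac{KJ}\omega}.$$
Hence $\liminf J/K\ge\omega/289$ along these horizons, and $\mathrm{PoA}\ge G/289\ge c\Lambda^2$. ∎

**Corollary 1.** Consider the consensus cost with unit weights. The price of anarchy is $O(\log n)$ on every graph satisfying Assumption 1. It is $\Theta(\log n)$ on the ring, and bounded on tori with equal sides in each fixed dimension $D\ge2$. With suitable quadratic local objectives, it is $\Omega(\log^2n)$ on the ring.

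*Proof.* Lemma 2 gives $\lambda_{j+1}^{-1/2}\le6n/j$, so $\Lambda=O(\log n)$. On the ring, the values of $\omega$ are $4\sin^2(\pi j/n)$, so $\Lambda\sim\pi^{-1}\ln n$.

On the torus of side $s$, the frequency $j\in(-s/2,s/2]^D$ has $\omega\ge16\|j\|^2/s^2$. Since $\sum_{j\ne0}\|j\|^{-1}=O(s^{D-1})$ for $D\ge2$, $\Lambda$ is bounded. Apply Theorem 1. ∎

### B. Unequal control weights

We now drop Assumptions 1 and 2. Let $\mathcal G$ be the path $0,1,\dots,m$ with $m=n-1$, and take $q=1$ and $\kappa=0$. Define
$$w_0=1,\qquad w_{j+1}=w_j^2+1.$$
This sequence begins $1,2,5,26,677$ and satisfies $w_j\ge2^{2^{j-1}}$ for $j\ge1$.

The idea is to hold agent $0$ at zero and make each of the agents $2,\dots,m$ much slower than its predecessor. Suppose agent $j$ settles at $x_j=(1-1/w_j)x_{j+1}$. Then agent $j+1$ pays only $x_{j+1}^2/w_j^2$ on their common edge, so the incentive to move is squared at every link. To make this rigorous we use a form of the standard two-time-scale argument [14].

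**Lemma 6.** Let $\Omega$ be open, and consider the iteration
$$z^+=\phi(z)+\delta\phi_1(z,\sigma,\delta),\qquad\sigma^+=\sigma+\delta\psi(z,\sigma,\delta),$$
with maps smooth near $\Omega\times\mathbb R^p\times\{0\}$. Assume the following.

- The orbit of $z_0$ under $\phi$ stays in $\Omega$ and converges to $z^*\in\Omega$, where $D\phi$ is Schur.
- The solution of $\dot\sigma=\psi(z^*,\sigma,0)$, $\sigma(0)=0$, converges to an equilibrium $\sigma^*$ with Hurwitz Jacobian.

Then, for small $\delta>0$, the orbit from $(z_0,O(\delta))$ is defined at every step and converges to a fixed point with Schur Jacobian. This fixed point tends to $(z^*,\sigma^*)$ as $\delta\to0$.

*Proof.* The implicit function theorem, applied to $\phi+\delta\phi_1-z=0$ and $\psi=0$, gives the fixed point.

Choose Lyapunov norms and $c_1>0$ such that $\|D\phi\|\le1-2c_1$ and $\|I+\delta D_\sigma\psi\|\le1-2c_1\delta$ near $(z^*,\sigma^*)$. The remaining terms of the Jacobian have norm at most $C\delta$. In the norm $\|z\|+(C/c_1)\|\sigma\|$, the iteration thus contracts by the factor $1-c_1\delta$ on a ball about the fixed point. The radius of this ball does not depend on $\delta$.

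It remains to show that the orbit enters the ball. Fix a time $t_1$ at which the ODE solution is well inside it, and a bounded neighborhood of the closure of that solution. While $\sigma$ stays in this neighborhood, $z$ stays within $O(\delta)$ of the unperturbed orbit. Indeed, that orbit reaches the region where $\phi$ contracts after a fixed number of steps. So $\|z_k-z^*\|=O(\delta+(1-2c_1)^k)$.

Over $\lceil t_1/\delta\rceil$ steps, $\sigma$ therefore follows the Euler scheme of the ODE with total forcing error $O(\delta)$. By the discrete Gronwall inequality it stays within $O(\delta)$ of the ODE solution. Hence it does not leave the neighborhood, and the orbit enters the ball. ∎

**Theorem 2.** On the path with $n\ge3$ agents, there are weights $r_i>0$, a horizon and an initial state for which the feedback equilibrium is unique and
$$\frac J{J^*}\ \ge\ \frac{\sqrt{n-1}}5\,w_{n-2}\ \ge\ \frac{\sqrt{n-1}}5\,2^{2^{n-3}}.$$
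For $n=8$ the first bound exceeds $10^{11}$.

*Proof.* Write $x^TC_ix=\sum_{j\in\mathcal N_i}(x_i-x_j)^2$ and $V_i=x^TS_ix$. Let $\epsilon_i=1/r_i$ and $E=\operatorname{diag}(\epsilon_i)$, and let $M$ have rows $e_i^TS_i$. By (3), backward induction starts from $S_i=C_i$ and reads
$$A=(I+EM)^{-1},\qquad S_i^+=C_i+A^T\big(S_i+\epsilon_iS_ie_ie_i^TS_i\big)A.\tag{15}$$
This also makes sense for $\epsilon_i=0$, which freezes agent $i$. Until the end of the proof we set $\epsilon_0=0$ and $x_0=0$. We delete coordinate $0$ but keep the cost matrix $S_0$.

*Step 1: the inductive claim.* For $0\le j<m$, let $F=\{1,\dots,j\}$ and $B=\{j+1,\dots,m\}$. If the agents in $B$ are frozen, the rows of $A$ indexed by $B$ are those of $I$. The rows indexed by $F$ of all the $S_i$ then evolve autonomously under (15). Write this evolution as $z^+=\phi(z)$.

Let $\bar H_j$ be the matrix that extends $x_B$ to a full state by $x_i=(1-1/w_i)x_{i+1}$ for $i\in F$. We claim that, for every $\eta>0$, there are $\epsilon_1,\dots,\epsilon_j>0$ such that:

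(a) The orbit of $\phi$ is defined at every step and converges to a fixed point $z^*$ with Schur Jacobian.

(b) At $z^*$ the block $M_{FF}$ is invertible. The matrix $H$ defined by $(MH)_{F\cdot}=0$ and $H_{B\cdot}=I$ is within $\eta$ of $\bar H_j$.

For $j=0$ there is nothing to prove. Assume the claim for $j$, put $h=j+1$, and release agent $h$ by setting $\epsilon_h=\delta^2$.

*Step 2: two time scales.* Let $\sigma_i^T=\delta(S_i)_{hB}$, and let $\sigma_{ih}$ denote its $h$th entry. The pair $(z,\sigma)$ records the first $h$ rows of all the $S_i$. Row $h$ of $EM$ is $(\delta^2(S_h)_{hF},\ \delta\sigma_h^T)$. From $(I+EM)A=I$ we get
$$A_{hF}=O(\delta^2),\qquad A_{BB}=I-\delta e_h\sigma_h^T+O(\delta^2),$$
with smooth remainders.

In the rows $F$ of (15), the entries $\sigma_i/\delta$ occur only multiplied by $A_{hF}$. Hence $z^+=\phi(z)+O(\delta)$.

In row $h$ and columns $B$, the block $(S_i)_{BB}$ contributes
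$$\delta^{-1}A_{hh}\sigma_i^TA_{BB}=\delta^{-1}\sigma_i^T-\sigma_{hh}\sigma_i^T-\sigma_{ih}\sigma_h^T+O(\delta).$$
For $i=h$, the control term adds $\sigma_{hh}\sigma_h^T+O(\delta)$. The remaining terms are $\chi_i(z)^T+O(\delta)$, where $\chi_i(z)^T$ is the one-step increment of $(S_i)_{hB}$ when agent $h$ is frozen. The recursion therefore has the form required in Lemma 6.

To evaluate $\chi_i(z^*)$, keep $B$ frozen. At $z^*$ we have $EMH=0$, so $AH=H$. Then (15) gives $H^T(S_i^+-S_i)H=H^TC_iH$. Only the $BB$ block of $S_i^+-S_i$ is nonzero at $z^*$. Thus $\chi_i:=\chi_i(z^*)$ is column $h$ of $H^TC_iH$, and the slow ODE is
$$\dot\sigma_h=\chi_h-\sigma_{hh}\sigma_h,\qquad\dot\sigma_i=\chi_i-\sigma_{hh}\sigma_i-\sigma_{ih}\sigma_h\quad(i\ne h).\tag{16}$$

Put $\alpha=\chi_{hh}$. For $H=\bar H_j$ we have $\alpha\ge w_j^{-2}$, so $\alpha>0$ when $\eta$ is small. Then $\sigma_{hh}(t)=\sqrt\alpha\tanh(\sqrt\alpha\,t)$.

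Order the unknowns as follows: $\sigma_{hh}$, the other entries of $\sigma_h$, the entries $\sigma_{ih}$, and the rest. In this order (16) is triangular. Each later equation is linear in its own unknown, with coefficient $-\sigma_{hh}$ or $-2\sigma_{hh}$. The solution thus converges to an equilibrium with Hurwitz Jacobian, at which
$$\sigma_h^*=\frac{\chi_h}{\sqrt\alpha},\qquad\sigma_{ih}^*=\frac{\chi_{ih}}{2\sqrt\alpha}\quad(i\ne h).\tag{17}$$
Lemma 6 gives (a) with $h$ in place of $j$.

*Step 3: the new response.* Suppose $h<m$. As $\delta\to0$, the rows $F$ of $M$ at the new fixed point tend to their old values, and $\delta$ times row $h$ tends to $(0,\chi_h^T/\sqrt\alpha)$. The leading $h\times h$ block of these limiting rows is block triangular and invertible. Their common kernel is $\{Hy:\chi_h^Ty=0\}$, which consists of the states where $y_h$ minimizes $y^TH^TC_hHy$.

For $H=\bar H_j$, this cost is $y_h^2/w_j^2+(y_h-y_{h+1})^2$. Its minimizer is $y_h=(1-1/w_h)y_{h+1}$. Choosing first $\eta$ and then $\delta$ small gives (b) for $h$ with any desired accuracy. This proves the claim.

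*Step 4: the costs.* Apply Step 2 with $h=m$, and take $x(0)=e_m$. Let $\Delta=\sum_iH^TC_iH$, which is now a scalar. By Lemma 6 and (17),
$$\lim_{\delta\to0}\ \delta\lim_{K\to\infty}J=\sum_i\sigma_{im}^*\ge\frac{\Delta}{2\sqrt\alpha}.$$

For comparison, move to the profile $x_i=i/m$ in the first step. This does not move agent $m$, so its cost does not depend on $\delta$. Afterwards multiply the state by $1-\delta\sqrt{2/m}$ at every step. Summing the geometric series gives, uniformly in $K$,
$$\delta J^*\le\sqrt{2/m}+o(1).$$

As $\eta\to0$, we have $\alpha\to w_{m-1}^{-2}$ and $\Delta\to2\sum_{i=1}^m(\bar x_i-\bar x_{i-1})^2$, where $\bar x_m=1$ and $\bar x_i=(1-1/w_i)\bar x_{i+1}$. Since $\bar x_0=0$ and $\bar x_1=\bar x_2/2$, this limit is at least $\bar x_2^2$. Moreover,
$$\bar x_2\ge\prod_{i\ge2}(1-1/w_i)>0.76.$$
As $0.76^2/(2\sqrt2)>1/5$, we obtain $J/J^*>\frac15\sqrt m\,w_{m-1}$ for suitable $\eta$, $\delta$ and $K$.

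Finally, fix these choices, restore coordinate $0$, and let $\epsilon_0>0$ be small. At $\epsilon_0=0$, the finitely many matrices $I+EM$ are block triangular and invertible. So the equilibrium remains unique and its cost is continuous in $\epsilon_0$. The comparison control never moves agent $0$, so the strict inequality persists. For $n=8$, use $w_6=210066388901$. ∎

**Remark 2.** On the same instances, the open-loop equilibrium costs at most $\frac98J^*$, by Remark 1. The large loss thus comes entirely from the agents' ability to react to one another. The weights $r_i$ in Theorem 2 are widely separated, and the proof does not quantify their ratios.

## V. CONCLUSIONS

We have compared individual and joint minimization of the agent costs in [1]. For quadratic objectives on undirected graphs, the two differ by at most $9/8$ in open loop and by an unbounded factor under feedback. For identical agents on symmetric networks, the consensus loss is $\Theta(\Lambda)$, and the ring is the worst such network up to a constant. With unequal control weights, the loss can be doubly exponential in the number of agents. We have not proved upper bounds matching Theorem 1(ii) or Theorem 2, and the case of identical agents on general graphs remains open.
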